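# Bounds and exact values for the largest step size of relaxed and composite viscosity methods in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how far the step-size bound $\mu\le1$ can be raised in the viscosity methods of Ceng et al. for systems of variational inequalities with $\alpha$-strongly accretive, $\lambda$-strictly pseudocontractive mappings. Let $\mu^*$ be the supremum of the steps for which these methods converge in every uniformly convex space with a uniformly Gâteaux differentiable norm. For $\varepsilon=(\alpha+\lambda-1)/\lambda>0$, a nine-dimensional counterexample gives $1-1/\mu^*\le\min\{\varepsilon/(2\alpha),\sqrt\varepsilon\}$, and we show that this is sharp up to a factor $O(\log(e/\alpha))$. The term $\sqrt\varepsilon$ has no Hilbert space counterpart: $\mu^*$ can be close to $1$ while Hilbert spaces allow steps close to $2$. If also $\lambda(1-\alpha)\le1/10$, we compute $\mu^*$ exactly and decide when it equals the Hilbert space value. For $\alpha+\lambda\le1$, we show that $\mu^*$ is within a factor $40$ of that value.

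## 1 Introduction

Many iterative methods for variational inequalities are built from the projected step $\Pi_C(I-\mu B)$, and their convergence depends on the size of $\mu$. In a 2-uniformly smooth Banach space, suitable steps are supplied by Xu's inequality [2]. This approach was taken by Aoyama et al. [3] for one variational inequality and by Cai and Bu [4] for a system of two. The resulting steps depend on the smoothness constant of the space.

In 2014, Ceng et al. [1] introduced relaxed and composite viscosity methods for finding a solution of such a system that is also a common fixed point of nonexpansive mappings and a zero of an accretive operator. Their Theorems 4.2 and 5.2 hold in every uniformly convex space with a uniformly Gâteaux differentiable norm. The mappings are $\alpha$-strongly accretive and $\lambda$-strictly pseudocontractive, and it is assumed that
$$\alpha+\lambda\ge1,\qquad 1-\frac{\lambda}{1+\lambda}(1-L)\le\mu\le1,\qquad\text{where } L=\sqrt{\frac{1-\alpha}{\lambda}}. \tag{1.1}$$

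The lower bound on $\mu$ is inessential, because $I-\mu B$ has Lipschitz constant $1-\mu+\mu L$ for $0<\mu\le1$; see Ceng, Ansari and Yao [5]. For $L<1$, the same argument gives a contraction whenever $\mu<2/(1+L)$. More recently, Davydov et al. [6, Lemma 19] estimated forward steps in arbitrary norms on $\mathbb R^n$, but for the present class their bound gives no contraction when $\mu\ge1$. In Hilbert spaces, the threshold is
$$\mu_H=\frac{2\alpha}{2\alpha-\varepsilon},\qquad\text{where } \varepsilon=1-L^2=\frac{\alpha+\lambda-1}{\lambda}.$$
We know of no published result that locates the Banach space threshold $\mu^*$ between $2/(1+L)$ and $\mu_H$.

In the present paper, we prove that for all $\alpha,\lambda\in(0,1)$ with $\alpha+\lambda>1$,
$$\frac1{50}\min\Big\{\frac{\varepsilon}{\alpha\log(e/\alpha)},\sqrt\varepsilon\Big\}\le1-\frac1{\mu^*}\le\min\Big\{\frac{\varepsilon}{2\alpha},\sqrt\varepsilon\Big\}. \tag{1.2}$$
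For example, if $\lambda=1-\alpha^2$ and $\alpha\to0$, then $\mu_H\to2$, whereas $\mu^*-1$ has order $\sqrt\alpha$. The upper bound comes from an explicit three-dimensional normed space. When $\lambda(1-\alpha)\le1/10$, we show that this space is extremal among all Banach spaces for every $\mu>1$, which determines $\mu^*$ exactly. We also prove that $\mu_H/40\le\mu^*\le\mu_H$ when $\alpha+\lambda\le1$.

Several of our tools have classical origins. The passage from a retraction to a linear projection goes back to Lindenstrauss [7], and comparison of a forward step with the exponential of a derivative is used in [6]. Section 6 is modelled on the Bernstein-type inequality of Duffin and Schaeffer [8], and on the use of functions of exponential type to estimate operator norms by Browder [9] and Bollobás [10].

## 2 Preliminaries

All spaces are real. In a smooth Banach space $X$, the normalized duality mapping $J$ is single-valued, homogeneous and norm-to-weak* continuous, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. A sunny nonexpansive retraction $\Pi_C$ of $X$ onto a closed convex set $C$ satisfies [11]
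$$\|\Pi_Ca-\Pi_Cb\|^2\le\langle a-b,J(\Pi_Ca-\Pi_Cb)\rangle. \tag{2.1}$$

We fix $\alpha,\lambda\in(0,1)$, keep $L,\varepsilon,\mu_H$ as above, and put
$$k=1-\alpha,\qquad \omega=\sqrt{L^2-k^2},\qquad \zeta=k+i\omega=Le^{i\varphi}.$$
Then $0<\varphi<\pi/2$, $\cos^2\varphi=k\lambda$ and $\varepsilon<\alpha$.

A mapping $B:C\to X$ is $\alpha$-strongly accretive and $\lambda$-strictly pseudocontractive exactly when $T=I-B$ satisfies
$$\lambda\|Tx-Ty\|^2\le\langle Tx-Ty,J(x-y)\rangle\le k\|x-y\|^2,\qquad x,y\in C. \tag{2.2}$$
In a Hilbert space, expanding the square shows that $I-\mu B$ has Lipschitz constant $\max\{|1-\mu|,|1-\mu+\mu\zeta|\}$. This is less than $1$ for $0<\mu<\mu_H$, since $\mu_H<2$ and
$$|1-\mu+\mu\zeta|^2=1-2\alpha\mu+(2\alpha-\varepsilon)\mu^2. \tag{2.3}$$

Let $\mathcal T$ be the class of bounded linear operators $T$ on nonzero Banach spaces such that, for all $z$ and all $h\ge0$,
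$$\|e^{hT}z\|\le e^{kh}\|z\|,\qquad \|e^{-hT}z\|^2+2\lambda\int_{-h}^0\|Te^{sT}z\|^2ds\le\|z\|^2. \tag{2.4}$$
On a smooth space, differentiating $\|e^{sT}z\|^2$ shows that (2.4) is equivalent to (2.2). On any space, inserting $\|e^{-hT}z\|\ge e^{-kh}\|z\|$ into the second inequality and letting $h\to0$ gives $\|T\|\le L$.

The operator $T/L$ satisfies (2.4) with both $k$ and $\lambda$ replaced by $\cos\varphi$. We call this substitution *normalization*.

Define
$$K(\mu)=\sup_{T\in\mathcal T}\|(1-\mu)I+\mu T\|.$$
The function $K$ is convex and $K(0)=1$. Hence $K(\mu)<1$ implies $K<1$ on $(0,\mu]$. For $\mu>1$ we write $\nu=1-1/\mu$, so that
$$(1-\mu)I+\mu T=(T-\nu I)/(1-\nu).$$

For $T\in\mathcal T$ and a unit vector $z$, put
$$u_j(s)=L^{-j}e^{-ks}\|T^je^{sT}z\|.$$
These numbers are nonincreasing in both $s$ and $j$. For $h>0$ and $j=1,2$, let $\gamma_j$ be the measure $(2k)^j|s|^{j-1}e^{2ks}ds$ on $[-h,0]$. Its mass $\beta_j$ satisfies
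$$1-\beta_1=e^{-2kh},\qquad 1-\beta_2=(1+2kh)e^{-2kh}.$$

**Lemma 2.1** *Let $a\ge0$ and $j\in\{1,2\}$. Let $\tau$ be a positive measure of mass $m$ on $[-h,0]$ such that*
$$\tau([-h,s])\le(m/\beta_j)\,\gamma_j([-h,s]),\qquad -h\le s<0. \tag{2.5}$$
*Then $\Sigma=a\,u_{j-1}(-h)+\int u_j\,d\tau$ satisfies:*

(a) $\Sigma^2\le a^2/(1-\beta_j)+m^2/\beta_j$;

(b) $\Sigma\le a+\sqrt{a^2/(1-\beta_j)+m^2}$;

(c) $\Sigma\le a+m$, *provided* $a\le(1-\beta_j)(a+m)$.

Note that (2.5) holds whenever $\tau$ has a nondecreasing density with respect to $\gamma_j$.

*Proof* By (2.4), for $r\ge-h$ and $i\ge0$,
$$e^{-2kh}u_i(-h)^2+2k\int_{-h}^re^{2ks}u_{i+1}(s)^2ds\le e^{2kr}u_i(r)^2.$$
Taking $i=0$ and $r=0$ gives the case $j=1$ of
$$(1-\beta_j)u_{j-1}(-h)^2+\beta_j\vartheta^2\le1,\qquad\text{where } \vartheta^2=\beta_j^{-1}\int u_j^2\,d\gamma_j.$$
For $j=2$, substitute the inequality with $i=1$ into the integral of the case $j=1$, and use $u_1\le u_0$.

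Since $\vartheta\le u_{j-1}(-h)$, we have $\vartheta\le1$. Since $u_j$ is nonincreasing, (2.5) gives $\int u_j\,d\tau\le(m/\beta_j)\int u_j\,d\gamma_j\le m\vartheta$. Thus
$$\Sigma\le a\sqrt{\frac{1-\beta_j\vartheta^2}{1-\beta_j}}+m\vartheta.$$
The Cauchy–Schwarz inequality gives (a). It also gives (b), after using $\sqrt{1-\beta_j\vartheta^2}\le\sqrt{1-\beta_j}+\sqrt{1-\vartheta^2}$. In (c), the right side is concave in $\vartheta$ and has nonnegative derivative at $\vartheta=1$. □

## 3 Formulations

The system of variational inequalities in [1] is equivalent to the fixed point problem for
$$G=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2).$$
With $J_r=(I+rA)^{-1}$, the schemes of [1, Theorems 4.2 and 5.2] both have the form
$$\begin{cases}y_n=\sigma_nGx_n+(1-\sigma_n)J_{r_n}Gx_n,\\ x_{n+1}=a_nf(y_n)+b_ny_n+c_nS_ny_n+d_nJ_{r_n}Gy_n.\end{cases} \tag{3.1}$$

**Assumption 3.1**

(i) $X$ is uniformly convex with a uniformly Gâteaux differentiable norm, and $\Pi_C$ is a sunny nonexpansive retraction onto a closed convex set $C$.

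(ii) $B_1,B_2:C\to X$ are $\alpha$-strongly accretive and $\lambda$-strictly pseudocontractive, and $A$ is accretive with $\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA)$.

(iii) $f:C\to C$ is a contraction, each $S_n:C\to C$ is nonexpansive, and $F=\bigcap_n\operatorname{Fix}(S_n)\cap\operatorname{Fix}(G)\cap A^{-1}0\ne\emptyset$.

(iv) $a_n+b_n+c_n+d_n=1$, $0<a_n\to0$, $\sum a_n=\infty$ and $\inf r_n>0$. The sequences $b_n,c_n,d_n,\sigma_n$ lie in a compact subset of $(0,1)$, and all six sequences have bounded variation.

We call $\mu>0$ *admissible* if (3.1) with $\mu_1=\mu_2=\mu$ converges strongly to a point of $F$, for every $x_0\in C$, whenever Assumption 3.1 holds. We let $\mu^*$ be the supremum of the admissible steps.

In [1], the $S_n$ are further required to be $W$-mappings (with $b_n$ constant) or to converge in a suitable sense. Our counterexample meets both requirements, so all bounds below apply to each of the two theorems.

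**Lemma 3.1** *Let $X$ be reflexive and smooth, let $\Pi_C$ be a sunny nonexpansive retraction onto a closed convex set $C$, and let $T=I-B$ satisfy (2.2). Then $\Pi_C(I-\mu B)$ is $K(\mu)$-Lipschitz.*

*Proof* Fix distinct $x,x'\in C$. Let $D$ range over the finite subsets of $C$ containing $x$ and $x'$, directed by inclusion. Put $Y_D=\operatorname{span}(D-D)$ and $Y=\overline{\bigcup Y_D}$.

We first construct a projection onto $Y$. Let $w\in X$ and let $c$ be the barycenter of $D$. For $t>0$, the vector $p_t=(\Pi_C(c+tw)-c)/t$ lies in $Y$, and $\|p_t\|\le\|w\|$. For small $v\in Y_D$ we have $c-v\in C$, so $\|v+tp_t\|\le\|v+tw\|$. Hence
$$\langle p_t,Jv\rangle\le\langle w,Jv\rangle+o(1)\qquad(t\to0).$$
Applying this to $\pm v$, we see that a weak cluster point $p_D$ of $(p_t)$ satisfies $\langle w-p_D,Jv\rangle=0$ on $Y_D$. By the continuity of $J$, a weak cluster point $Pw\in Y$ of $(p_D)$ then satisfies
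$$\|Pw\|\le\|w\|,\qquad \langle Pw,Jv\rangle=\langle w,Jv\rangle\quad(v\in Y). \tag{3.2}$$
The identity determines $Pw\in Y$ uniquely, so $P$ is linear.

Next we linearize $T$. For each $v$, the set
$$\Gamma_v=\{w\in X:\lambda\|w\|^2\le\langle w,Jv\rangle\le k\|v\|^2\}$$
is closed, convex and bounded by $L\|v\|$. It contains every difference quotient of $T$ in the direction $v$.

Choose a smooth probability density $\psi$ on the affine hull of $D$, compactly supported in the relative interior of $\operatorname{conv}D$. For $0<\eta<1$, the mapping
$$T_\eta(c)=\frac1{1-\eta}\int T\big((1-\eta)c+\eta c'\big)\psi(c')\,dc'$$
is $C^1$ on a relative neighborhood of $\operatorname{conv}D$, and $T_\eta'(c)v\in\Gamma_v$ for $v\in Y_D$. Therefore the linear mapping $\int_0^1T_\eta'(x'+s(x-x'))\,ds$ sends each $v\in Y_D$ into $\Gamma_v$, and it sends $x-x'$ to $T_\eta x-T_\eta x'$.

Take pointwise weak cluster points of these mappings, first as $\eta\to0$ and then along $D$, and extend by continuity. We obtain a bounded linear $U:Y\to X$ with $Uv\in\Gamma_v$ for all $v\in Y$ and $U(x-x')=Tx-Tx'$. By (3.2), the operator $PU$ on $Y$ belongs to $\mathcal T$.

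Finally, $v=\Pi_C(x-\mu Bx)-\Pi_C(x'-\mu Bx')$ lies in $Y$. By (2.1) and (3.2),
$$\|v\|^2\le\big\langle((1-\mu)I+\mu PU)(x-x'),Jv\big\rangle\le K(\mu)\|x-x'\|\,\|v\|.\qquad\square$$

**Proposition 3.1** *Suppose that Assumption 3.1 holds and $\theta=K(\mu_1)K(\mu_2)<1$. Then $F$ is a single point $x^*$, and $x_n\to x^*$ strongly.*

*Proof* By Lemma 3.1, $G$ is $\theta$-Lipschitz, so $F=\{x^*\}$ and $\|y_n-x^*\|\le\theta\|x_n-x^*\|$. Hence
$$\|x_{n+1}-x^*\|\le\theta\|x_n-x^*\|+a_n\|f(x^*)-x^*\|,$$
and the conclusion follows from $a_n\to0$. □

## 4 A counterexample and divergence criteria

Let $E=\mathbb R\times\mathbb C$, regarded as a real space. For $z=(\xi,w)\in E$, put $T_0z=(0,\zeta w)$ and $\psi_z(s)=\xi+\operatorname{Re}(we^{s\zeta})$. With $s^+=\max\{s,0\}$, define
$$\|z\|^2=|w|^2+Q(z),\qquad Q(z)=\sup_{s\in\mathbb R}e^{-2ks^+}\big(\psi_z(s)^2-e^{2ks}|w|^2\big). \tag{4.1}$$

**Lemma 4.1** *Formula (4.1) defines a norm for which $T_0\in\mathcal T$. Moreover, $\|(0,w)\|=|w|$, and for real $a,b$,*
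$$\|az+bT_0z\|\ge|a\psi_z(0)+b\psi_z'(0)|.$$

*Proof* The function $\|z\|^2$ is the supremum of a bounded family of nonnegative quadratic forms, namely $\psi_z(s)^2+(1-e^{2ks})|w|^2$ for $s\le0$ and $e^{-2ks}\psi_z(s)^2$ for $s\ge0$. Letting $s\to-\infty$ gives $Q(z)\ge\xi^2$. Thus (4.1) is a norm, and $Q(0,w)=0$. The term $s=0$ and the identity $\psi_{T_0z}=\psi_z'$ give the displayed inequality.

Replacing $z$ by $e^{hT_0}z$ in $Q$ amounts to replacing the weight by $e^{-2k(s-h)^+}$. Since $Q\ge0$, it follows for $h\ge0$ that
$$Q(e^{hT_0}z)\le e^{2kh}Q(z),\qquad Q(e^{-hT_0}z)\le Q(z).$$
Also $2\lambda\int_{-h}^0\|T_0e^{sT_0}z\|^2ds=(1-e^{-2kh})|w|^2$. These relations give (2.4). □

Put $V_\mu=(1-\mu)I+\mu T_0$ and $K_0(\mu)=\|V_\mu\|$. Then
$$|1-\mu+\mu\zeta|\le K_0(\mu)\le K(\mu). \tag{4.2}$$

**Proposition 4.1** *If $K_0(\mu_1)K_0(\mu_2)>1$, then there are data satisfying Assumption 3.1 for which $\|x_n\|\to\infty$. The space $C=X$ is nine-dimensional and 2-uniformly smooth, all mappings are linear, $b_n$ is constant, and $S_n$ is a $W$-mapping independent of $n$.*

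*Proof* On $E\otimes E$, consider $T_1=T_0\otimes I$ and $T_2=I\otimes T_0$. Each inequality in (2.4) says that a seminorm is dominated by the norm. For the projective tensor norm $\|\cdot\|_\wedge$, it suffices to check this on elementary tensors. So $T_1$ and $T_2$ satisfy (2.4) for $\|\cdot\|_\wedge$.

They also satisfy (2.4) for the standard Euclidean norm $|\cdot|$, being orthogonal sums of copies of $0$ and of multiplication by $\zeta$. For $\delta>0$, set
$$\|z\|_\delta^2=\delta|z|^2+\min_v\big\{\|v\|_\wedge^2+|z-v|^2/\delta\big\}.$$
This function is strongly convex and has a Lipschitz gradient, because its second term is a Moreau envelope [12]. Hence $\|\cdot\|_\delta$ is a uniformly convex, 2-uniformly smooth norm.

If $v$ is the minimizer for $z$, use $e^{sT_i}v$ and $T_ie^{sT_i}v$ as competitors for $e^{sT_i}z$ and $T_ie^{sT_i}z$. This proves (2.4) for $\|\cdot\|_\delta$, so the mappings $B_i=I-T_i$ satisfy Assumption 3.1(ii).

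With $C=E\otimes E$ we have $G=V_{\mu_1}\otimes V_{\mu_2}$, whose operator norm for $\|\cdot\|_\wedge$ exceeds $1$. Since $\|\cdot\|_\delta\to\|\cdot\|_\wedge$, we can fix $\delta$ so that $g=\|G\|>1$ on $X=(E\otimes E,\|\cdot\|_\delta)$. Choose a unit vector $z$ with $\|Gz\|=g$, and put
$$Rx=g^{-1}\langle x,J(Gz)\rangle z.$$
Then $\|R\|=1$ and $RGx=g\,\phi(x)z$, where the functional $\phi$ satisfies $\|\phi\|=\phi(z)=1$.

For small $\eta>0$, take $A=0$, $f=0$, $r_n=1$, $\sigma_n=1/2$ and
$$a_n=\frac\eta{n+1},\quad b_n=d_n=\eta,\quad c_n=1-2\eta-a_n,\quad S_n=(1-\eta)R+\eta I.$$
Then $0\in F$, and $S_n$ is the $W$-mapping generated by $R,I,I,\dots$ with all weights equal to $1-\eta$. The scheme becomes $x_{n+1}=M_nx_n$, where $M_n=\eta G+c_nS_nG+\eta G^2$.

Choose $\eta$ so small that $\Delta=\sup_n\|M_n-RG\|$ satisfies $6\Delta\le g$ and $g-2\Delta>1$. If $\|x\|\le2\phi(x)$, then
$$\phi(M_nx)\ge(g-2\Delta)\phi(x),\qquad \|M_nx\|\le(g+2\Delta)\phi(x)\le2\phi(M_nx).$$
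Starting from $x_0=z$, we get $\phi(x_n)\ge(g-2\Delta)^n\to\infty$. □

**Theorem 4.1** *No step $\mu>\mu_H$ is admissible. If $\alpha+\lambda>1$, then no step with $1-1/\mu>\sqrt\varepsilon$ is admissible either. In particular, the upper bound in (1.2) holds.*

*Proof* By Proposition 4.1, it suffices to show that $K_0(\mu)>1$. For $\mu>\mu_H$, this follows from (2.3) and (4.2). Since $1-1/\mu_H=\varepsilon/(2\alpha)$, the remaining case is
$$0<\sqrt\varepsilon<\nu\le\varepsilon/(2\alpha).$$
As $\varepsilon<\alpha$, this forces $\nu<1/2$ and $\alpha<1/4$.

Put $b=L-\nu\cos\varphi\in(0,L)$, $\xi=\nu/b$ and $z=(\xi,-e^{-i\varphi})$. Then
$$\psi_z(s)=\xi-e^{ks}\cos(\omega s-\varphi),\qquad \nu\psi_z(0)-\psi_z'(0)=\nu\xi+b.$$
The positive local maxima of $-e^{-k|s|}\cos(\omega s-\varphi)$ occur at $\omega s=-\pi/2-2n\pi$ and $\omega s=\pi/2+2\varphi+2n\pi$, $n\ge0$. Their values are $e^{-k|s|}\sin\varphi$. Therefore
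$$\|z\|^2\le1+\xi^2+2\xi\delta,\qquad\text{where } \delta=e^{-\pi k/(2\omega)}\sin\varphi.$$

We claim that $L\delta\le\alpha/2$. Put $x=k/\sqrt{1-k^2}\ge3/\sqrt7$. Since $\omega\le\sqrt{1-k^2}$,
$$\frac{L\delta}\alpha=\frac\omega\alpha e^{-\pi k/(2\omega)}\le\big(x+\sqrt{1+x^2}\big)e^{-\pi x/2}.$$
The right side decreases in $x$ and is less than $0.45$ at $x=3/\sqrt7$, which proves the claim.

By Lemma 4.1,
$$\|T_0-\nu I\|^2\ge\frac{(b^2+\nu^2)^2}{b^2+\nu^2+2\nu b\delta}\ge b^2+\nu^2-\alpha\nu.$$
Here $b^2=L^2-2k\nu+k\lambda\nu^2$ and $k\lambda\ge k^2\ge1-2\alpha$. Hence
$$\|T_0-\nu I\|^2-(1-\nu)^2\ge-\varepsilon+\alpha\nu+(1-2\alpha)\nu^2\ge\nu^2-\varepsilon>0.\qquad\square$$

## 5 Admissible steps and convergence criteria

We now show that the counterexample is nearly optimal for all parameters.

**Theorem 5.1** *Let $\alpha+\lambda>1$.*

(a) *Every $\mu>0$ satisfying*
$$1-\frac1\mu\le\nu_0:=\frac1{50}\min\Big\{\frac{\varepsilon}{\alpha\log(e/\alpha)},\sqrt\varepsilon\Big\}$$
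*is admissible.*

(b) *If $(\alpha,\lambda)$ varies so that $\alpha\to0$ and $\alpha\log(1/\alpha)=o(\sqrt\varepsilon)$, then*
$$\big(\tfrac56-o(1)\big)\sqrt\varepsilon\le\mu^*-1\le(1+o(1))\sqrt\varepsilon.$$

*Proof* By Proposition 3.1 and the convexity of $K$, the lower bounds follow once we show that $\sup_{\mathcal T}\|T-\nu I\|<1-\nu$ for the relevant $\nu$.

Suppose first that $\alpha>1/50$. Then $50\alpha\log(e/\alpha)>4$, so $\nu_0<\varepsilon/4$. Since $L\le1-\varepsilon/2$, we have $\|T-\nu_0I\|\le L+\nu_0<1-\nu_0$.

From now on, let $\alpha\le1/50$ and $0<\nu\le1/50$. Choose $\rho\in[\nu/5,1)$ and define $h$ by $e^{-kh}=\rho$. Then $\nu h<1$. Taylor's formula gives
$$T-\nu I=-\nu e^{-hT}+(1-\nu h)T+\nu\int_{-h}^0(h+s)T^2e^{sT}ds.$$
Let $\tau$ be the measure $\nu(h+s)e^{ks}ds$ on $[-h,0]$ plus an atom of mass $1-\nu h$ at $0$. Since $L<1$, every unit vector $z$ satisfies
$$\|(T-\nu I)z\|\le\nu\rho\,u_0(-h)+L\int u_1\,d\tau.$$
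The mass of $\tau$ is $m=1+\nu\alpha h/k-\nu(1-\rho)/k^2$, so
$$1-\nu/k^2\le m\le1-\nu+\nu\rho+2\nu\alpha\log(1/\rho). \tag{5.1}$$
In particular, $k^2m\ge0.94>5/(2e)$. Thus
$$\nu(h+s)e^{-ks}\le\frac{\nu}{ek\rho}\le\frac5{ek}\le2km,$$
which implies (2.5) for $j=1$. Parts (a) and (b) of Lemma 2.1, applied to $L\tau$, give
$$\|T-\nu I\|^2\le\nu^2+\frac{L^2m^2}{1-\rho^2},\qquad \|T-\nu I\|\le\nu\rho+\sqrt{\nu^2+L^2m^2}. \tag{5.2}$$

For (a), take $\nu=\nu_0$ and $\rho=\max\{\nu,\alpha\}$. Since $Lm\ge1/2$, the square root in (5.2) is at most $Lm+\nu^2\le m-\varepsilon/4+\nu^2$. By (5.1),
$$\|T-\nu I\|\le1-\nu+3\nu^2+2\nu\alpha\log(e/\alpha)-\varepsilon/4\le1-\nu-\varepsilon/5.$$

For (b), fix $0<c<5/6$ and take $\nu=c\sqrt\varepsilon$ and $\rho=\nu/5$. Eventually $\rho\ge\alpha$, so (5.1) gives $m\le1-\nu+\nu^2/5+o(\varepsilon)$. The first inequality in (5.2) yields, uniformly in $T$,
$$\|T-\nu I\|^2\le(1-\nu)^2+\big(\tfrac{36}{25}c^2-1+o(1)\big)\varepsilon.$$
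This proves the lower bound. The upper bound is Theorem 4.1. □

**Corollary 5.1** *If $\lambda=1-\alpha^2$ and $\alpha\to0$, then $\mu_H\to2$, while*
$$\big(\tfrac56-o(1)\big)\sqrt\alpha\le\mu^*-1\le(1+o(1))\sqrt\alpha.$$

*Proof* Here $\varepsilon=\alpha/(1+\alpha)$, so Theorem 5.1(b) applies. □

The next result shows that the condition $\alpha+\lambda\ge1$ can be removed.

**Theorem 5.2** *If $\alpha+\lambda\le1$, then every $\mu\in(0,\mu_H/40]$ is admissible.*

*Proof* Normalize, so that $L=1$. For $p>0$, put $\sigma=p/(1+p)$. Lagrange inversion, applied to $(1+px)e^{-\sigma x}$ as a function of $xe^{-x}$, gives the Abel series
$$1+px=e^{\sigma x}+\sum_{j\ge1}C_jx^je^{-(j-\sigma)x},\qquad C_j=\frac{\sigma^2(j-\sigma)^{j-2}}{j!}\le\frac{p^2e^{j-1}}{j^2}.$$
Since $e^{5/4}<4$, we may substitute $x=T/4$.

Let $\|z\|=1$ and $d=1-\|Tz\|^2$. By (2.4) and the monotonicity of $u_1$, we have $\|e^{-sT}z\|^2\le e^{-2ks}+(1-e^{-2ks})d$ for $s\ge0$. Hence $\|T^je^{-sT}z\|\le e^{-ks}+d\sinh s$. Comparing the series for $x=T/4$ with the series for $x=k/4$, we get
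$$\begin{aligned}\Big\|z+\frac p4Tz\Big\|&\le1+\frac{pk}4+\sum_{j\ge1}C_j4^{-j}\Big(j(1-k)+d\sinh\frac j4\Big)\\&\le1+\frac{pk}4+p^2\Big(\frac{1-k}2+\frac d3\Big).\end{aligned}$$
The last step uses $e^{-1}\sum(e/4)^j/j<1/2$ and $(2e)^{-1}\sum j^{-2}<1/3$.

Add $\frac23p^2Tz$ and use $\|Tz\|\le1-d/2$. With $t=p/4+2p^2/3$, which ranges over $(0,\infty)$, we obtain $\|I+tT\|\le1+tk+19(1-k)t^2$. Combined with $\|I+tT\|\le1+t$, this gives
$$\|I+tT\|\le1+tk+20(1-k)\frac{t^2}{1+t}.$$

Now return to the original constants, for which $L\ge1$, and take $t=\mu L/(1-\mu)$ with $0<\mu<1$. Then
$$K(\mu)\le1-\alpha\mu+20L(L-k)\mu^2\le1-\alpha\mu+20\omega^2\mu^2.$$
Since $\mu_H=2\alpha/(\alpha^2+\omega^2)\le1$, we have $K(\mu)<1$ for $\mu\le\mu_H/40$. □

## 6 Extremality of the example and exact step sizes

**Theorem 6.1** *Let $\lambda(1-\alpha)\le1/10$, $\mu>1$ and $\nu=1-1/\mu$. Then $K(\mu)=K_0(\mu)$. If*
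$$|\zeta-\nu|\ge\nu\exp\Big(\frac k\omega\arg(\nu-\bar\zeta)\Big), \tag{6.1}$$
*where the argument lies in $(0,\pi)$, then $K(\mu)=\mu|\zeta-\nu|$. Otherwise*
$$K(\mu)=\mu\Big(\nu^2+\min_{h>0}\frac{|\zeta-\nu+\nu e^{-h\zeta}|^2}{1-e^{-2kh}}\Big)^{1/2}>\mu|\zeta-\nu|. \tag{6.2}$$

Until the end of the proof we normalize, which leaves the space $E$ unchanged. Thus $L=1$, $k=\cos\varphi$, $\omega=\sin\varphi$ and $\pi/3<\arctan3\le\varphi<\pi/2$. Put
$$H_y=\omega^{-1}\big(\sin(y+\varphi)I-(\sin y)T\big).$$
When $T$ is multiplication by $\zeta$, the operator $H_y$ is multiplication by $e^{-iy}$.

Fix $y$ and write $v=\omega s+y$. If $\chi'(s)=e^{ks}\sin(v+\varphi)>0$ on an interval, then $\chi''(s)=e^{ks}\sin(v+2\varphi)$, and
$$\frac d{ds}\Big[\Big(I-\frac\chi{\chi'}T\Big)e^{sT}\Big]=\kappa(s)e^{ks}H_{v+\varphi}Te^{sT},\qquad \kappa=\frac{\omega\chi}{\chi'^2}. \tag{6.3}$$

Suppose that $0<\omega h\le y<\pi-\varphi$. Choose $\chi$ with $\chi(-h)=0$, and put $t=\chi(0)/\chi'(0)$ and $m=\int_{-h}^0\kappa e^{2ks}ds>0$. Integrating (6.3), both for $T$ and for $\zeta$, gives
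$$I-tT=e^{-hT}+\int_{-h}^0\kappa e^{ks}H_{v+\varphi}Te^{sT}ds,\qquad 1-t\zeta=e^{-h\zeta}+me^{-iy}. \tag{6.4}$$
On $[-h,0]$ we have $v+\varphi\in[\varphi,\pi)$ and $0\le\chi\le e^{ks}\sin v$. Therefore
$$\chi\chi''\le e^{2ks}\big(\sin^2(v+\varphi)-\omega^2\big)^+\le k^2\chi'^2.$$
Since $k^2<1/2$, both $\kappa$ and $\chi/\chi'$ have positive derivatives. In particular, the measure $\kappa e^{2ks}ds$ satisfies (2.5) for $j=1$ and for $j=2$.

In the special case $\omega h=y$, we have
$$I-tT=rH_y,\qquad r=\frac\omega{\sin(y+\varphi)}=|1-t\zeta|=e^{-kh}+m. \tag{6.5}$$

**Lemma 6.1** *If $k^2\le1/10$ and $T\in\mathcal T$, then $\|H_y\|\le1$ for $\varphi\le y\le\pi$.*

*Proof* Suppose that $M=\max_{[\varphi,\pi]}\|H_y\|>1$. For $0<y<\pi-\varphi$, apply Lemma 2.1(c) to (6.4) and (6.5), with $a=e^{-kh}$ and $d\tau=M\kappa e^{2ks}ds$. For $j=2$, first multiply (6.4) by $T$. Put $g(y)=e^{ky/\omega}\sin(y+\varphi)/\omega$. Since $e^{-kh}+Mm<Mr$, we obtain
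$$g(y)\le1\ \Rightarrow\ \|H_y\|<M,\qquad g(y)\le1+2ky/\omega\ \Rightarrow\ \|H_yT\|<M.$$

The derivatives $g'$ and $g''$ have the signs of $\sin(y+2\varphi)$ and $\sin(y+3\varphi)$, respectively. So $g$ decreases on $[\varphi,\pi-\varphi]$. Moreover,
$$g(\varphi)=2ke^{\varphi\cot\varphi}\le2e^{5/12}/\sqrt{10}<1.$$
Hence $\|H_y\|<M$ on $[\varphi,\pi-\varphi)$. Also $g$ is concave on $[0,\varphi]$, with $g(0)=1$ and $g'(0)=2k/\omega$. Hence $\|H_yT\|\le M$ on $[0,\varphi]$.

Next let $0<\theta<\varphi$. Apply (6.3) with $y=-\theta$ and $\chi=e^{ks}\sin v$ on $[0,h]$, where $h=\theta/\omega$. With $r=\omega/\sin(\varphi-\theta)$, this gives
$$rH_{-\theta}=e^{hT}+\int_0^h|\kappa|e^{ks}H_{v+\varphi}Te^{sT}ds,\qquad r=e^{kh}+\int_0^h|\kappa|e^{2ks}ds.$$
Here $v+\varphi\in[0,\varphi]$, so $r\|H_{-\theta}\|\le e^{kh}+M(r-e^{kh})<Mr$.

Finally, $H_{\pi-\theta}=-H_{-\theta}$, $H_{\pi-\varphi}=-T$ and $H_\pi=-I$. Thus the maximum $M$ is attained nowhere on $[\varphi,\pi]$, a contradiction. □

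*Proof of Theorem 6.1* Let $t$ be the quotient of the original constant $L$ by $\nu$. We must compute $\sup_{\mathcal T}\|I-tT\|$ after normalization. Put $y_0=-\arg(1-t\zeta)\in(0,\pi-\varphi)$ and $r=|1-t\zeta|$. Then (6.5) holds with $y=y_0$, and (6.1) reads $r\ge e^{ky_0/\omega}$.

If this inequality holds, Lemmas 6.1 and 2.1(c) give $\|I-tT\|\le r$. Equality holds for $T_0$ by (4.2).

Assume now that $r<e^{ky_0/\omega}$. For fixed $u\in[0,\pi/2-\varphi]$, put $y=u+\omega h$. As $y$ increases from $u$ to $\pi-\varphi$, the quotient $\chi(0)/\chi'(0)$ increases from $0$ to $\infty$ with positive derivative. So it equals $t$ for a unique $h$, which depends continuously on $u$.

With $\beta=1-e^{-2kh}$, consider the expression
$$\beta\cos(u+\varphi)-ke^{-kh}m.$$
At $u=0$ it equals $k(1-re^{-ky_0/\omega})>0$, and at $u=\pi/2-\varphi$ it is negative. Fix an intermediate $u$ at which it vanishes. By (6.4) and Lemmas 6.1 and 2.1(a),
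$$\|I-tT\|^2\le1+m^2/\beta\qquad(T\in\mathcal T). \tag{6.6}$$

We show that $T_0$ attains this bound. Put
$$c=\frac\beta m=\frac{ke^{-kh}}{\cos(u+\varphi)},\qquad \xi=c-e^{-kh}\cos u>0,\qquad z=(\xi,e^{iy}).$$
Then $\psi_z(s)=\xi+e^{ks}\cos v$ and $\psi_z(-h)=c$. The function $q(s)=\psi_z(s)^2-e^{2ks}$ satisfies
$$q'(s)=2e^{2ks}\big[(\xi e^{-ks}+\cos v)\cos(v+\varphi)-k\big].$$
For $0\le v\le\pi/2-\varphi$, the bracket decreases, and it vanishes at $s=-h$. For $\pi/2-\varphi\le v\le\pi-\varphi$, it is at most $-\sin v\sin(v+\varphi)\le0$. Thus $q\le q(-h)$ for $0\le v\le\pi-\varphi$. In particular,
$$q(-h)\ge q(-y/\omega)=\xi^2+2\xi e^{-ky/\omega}.$$
For every other $s$, either $\cos v\le0$ or $|s|\ge y/\omega$, because $y<2\pi/3$. For such $s$,
$$e^{-2ks^+}q(s)\le\xi^2+2\xi e^{-k|s|}(\cos v)^+\le q(-h).$$
Therefore $Q(z)=q(-h)$ and $\|z\|^2=c^2+\beta$. By (6.4), $\psi_z(0)-t\psi_z'(0)=c+m$. Lemma 4.1 now gives
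$$\|I-tT_0\|^2\ge\frac{(c+m)^2}{c^2+\beta}=1+\frac{m^2}\beta,$$
so (6.6) is attained.

It remains to identify this value. For any $h'>0$, put $m'=|1-t\zeta-e^{-h'\zeta}|$ and $\beta'=1-e^{-2kh'}$. By the Cauchy–Schwarz inequality and (4.1),
$$c+m\le|\psi_z(-h')|+m'\le\sqrt{1+m'^2/\beta'}\,\|z\|.$$
Hence $h$ minimizes $m'^2/\beta'$. Finally, since $0<u<\pi$, (6.4) gives $r<e^{-kh}+m\le\sqrt{1+m^2/\beta}$. Undoing the normalization yields (6.2). □

**Corollary 6.1** *Let $\alpha+\lambda>1$ and $\lambda(1-\alpha)\le1/10$. Then $\mu^*$ is the unique root $\mu>1$ of $K(\mu)=1$, with $K$ given by Theorem 6.1. Every step in $(0,\mu^*)$ is admissible, and every step above $\mu^*$ has a nine-dimensional counterexample. Moreover, $\mu^*=\mu_H$ if and only if*
$$(\mu_H-1)\exp\Big(\frac{2k}\omega\arctan\frac\omega\alpha\Big)\le1. \tag{6.7}$$

*Proof* The function $K$ is convex, with $K(0)=1$, $K(1)\le L<1$ and $K(\mu)\to\infty$. So the root is unique, and Propositions 3.1 and 4.1 apply on its two sides. At $\mu=\mu_H$ we have $|\zeta-\nu|=1-\nu$ and $\arg(\nu-\bar\zeta)=2\arctan(\omega/\alpha)$. Thus (6.1) becomes (6.7). □

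For example, if $(\alpha,\lambda)=(9/10,1/5)$, then (6.7) holds and $\mu^*=18/13$. If $\alpha=\lambda=9/10$, then (6.7) fails, so $\mu^*<\mu_H=81/41$. Numerical evaluation of (6.2) gives $\mu^*\approx1.94$ in this case.

**Remark 6.1** Our results compare with [1, Theorems 4.2 and 5.2] and [5] as follows.

(a) The bound $\mu\le1$ in (1.1) can be raised exactly when $\alpha+\lambda>1$. By Corollary 5.1, the possible gain can be arbitrarily small even when Hilbert spaces allow the step to be almost doubled.

(b) The proofs in [1, 5] estimate $I-\mu B$ before applying the retraction. For $L<1$, that method cannot pass $2/(1+L)$. To see this, fix $0<c<1$ and define $T$ on the line through $(1,c)$ in $\ell_p^2$ by $T(s,sc)=sc(k,-L)$. Then (2.2) holds for large $p$. For $\mu>1$, the Lipschitz constant of $I-\mu B$ tends to $\mu-1+\mu L$ as $p\to\infty$ and then $c\to1$. Thus the retraction is essential in Lemma 3.1.

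(c) The counterexample uses particular control sequences allowed in [1], with $c_n$ close to $1$. We make no claim of divergence for every choice of these sequences.

(d) For $\alpha+\lambda>1$ and $\lambda(1-\alpha)>1/10$, we have not found the exact value of $\mu^*$. The two sides of (1.2) agree up to a constant if $\alpha$ stays away from $0$ or if $\sqrt\varepsilon\ge\alpha\log(e/\alpha)$. Otherwise a gap of order at most $\log(e/\alpha)$ remains.
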